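\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tz}{\widetilde z}
\newcommand{\tZ}{\widetilde Z}
\newcommand{\algbox}[1]{\fbox{\begin{minipage}{0.96\textwidth}#1\end{minipage}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Does Exponential Weights Need John's Ellipsoid?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\sc exp2} strategy for bandit linear optimization mixes exponential weights with a fixed exploration distribution $\mu$. Bubeck, Cesa-Bianchi and Kakade improved its regret bound by a factor $\sqrt d$ by deriving $\mu$ from John's ellipsoid, which is hard to compute. We ask whether the strategy needs this distribution, or whether only its analysis does.

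We first show that the need is real. Let $G$ be the largest leverage of an action under $\mu$, a quantity that John's exploration minimizes. On every set of $N$ actions in which one action is linearly independent of the others, and for every $\mu$, optimally tuned {\sc exp2} has regret of order $\sqrt{Gn\log N}$, up to logarithmic factors, once the horizon $n$ exceeds a fixed power of $G\log N$. With a barycentric spanner, the regret can be of order exactly $d^{3/2}\sqrt{n/\log d}$. No distribution precomputed with polynomially many sampling and optimization queries does substantially better in general.

We then show that the obstacle disappears if $\mu$ may change $O(d\log d)$ times during the game. This gives regret $2\sqrt{10dn\log N}$ in polynomial time from the same queries. It applies in particular to the bases of any matroid and to the perfect matchings of any bipartite graph.
\end{abstract}

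\section{Introduction}
Let $\cA$ be a set of $N$ actions spanning $\R^d$, and write $\|z\|=\max_{a\in\cA}|a^\top z|$. In each round $t=1,\dots,n$, a player draws an action $a_t\in\cA$ while an adversary picks $z_t\in\R^d$ with $\|z_t\|\le1$. The player pays $a_t^\top z_t$ and sees only this number. The regret is
\[
R_n=\max_{b\in\cA}\ \E\sum_{t=1}^n(a_t-b)^\top z_t .
\]
The adversary may use the past rounds. It is called \emph{oblivious} if it fixes all the losses in advance.

The {\sc exp2} strategy plays from exponential weights, mixed with an exploration distribution $\mu$ on $\cA$. Let $P_\mu=\E_{a\sim\mu}[aa^\top]$, which we assume to be invertible. We call $v^\top P_\mu^{-1}v$ the \emph{leverage} of a vector $v$, and set
\[
G=G(\mu)=\max_{a\in\cA}a^\top P_\mu^{-1}a .
\]
The average leverage under $\mu$ is $d$, so $G\ge d$. The standard analysis gives $R_n=O(\sqrt{Gn\log N})$, and successive versions of the strategy differ in their choice of $\mu$. \citet{DHK08} use a barycentric spanner, for which $G\le d^2$. \citet{CL12} use the uniform distribution. \citet{BCK12} use John's theorem to reach $G=d$; in statistics this distribution is the optimal design of \citet{KW60}. They also point out that John's ellipsoid is hard to approximate in general, and conjecture that it is tractable in cases, such as shortest paths, where the exponential weights are.

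This progression compares upper bounds, and $G$ enters them only through a worst-case bound on a single loss estimate. One may therefore suspect that the earlier versions were already optimal, if tuned differently. Does {\sc exp2} really need John's ellipsoid?

\subsection{Contributions and earlier work}
Our first contribution is a converse to the bound above, valid for each $\mu$ and each tuning. Call an action \emph{free} if it is not in the span of the other actions. A direct edge from source to sink in a routing problem is an example, and any action set acquires a free action at the cost of one dimension. When there is a free action and $n$ is large enough, the best worst-case regret of {\sc exp2} lies, up to absolute constants, between
\[
\sqrt{\frac{Gn\log N}{\log(G\log N)}}\qquad\text{and}\qquad\sqrt{\frac{Gn\log N}{\log(eG/d)}}\,.
\]
The lower bound also holds against oblivious adversaries, with $\log n$ in the denominator. On all these sets, John's exploration is thus the best fixed exploration up to a logarithmic factor. It also follows that the exponent in the $d^{3/2}\sqrt n$ bound of \citet{DHK08} is correct for their algorithm. Some geometric assumption is necessary: we show that, for long horizons, it suffices to control the leverage of the edges of the action polytope and of the support of $\mu$.

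The closest lower bound that we know is due to \citet{ABL11}. They show that exponential weights can be suboptimal with full information, where exploration plays no role. It is also folklore that multi-armed bandit algorithms based on estimated gains need some exploration. We know of no earlier lower bound in terms of the quality of $\mu$.

Our second contribution is computational. Suppose that we can maximize linear functions over $\cA$ and sample from exponential weights on $\cA$. We show that polynomially many such queries, made before the game, cannot guarantee a value of $G$ below order $d^2/\log d$. However, an exploration distribution that is corrected during the game gives regret $O(\sqrt{dn\log N})$ in polynomial time. This provides the efficient strategy that motivated the conjecture of \citet{BCK12}, without computing the ellipsoid.

For general action sets, known polynomial-time strategies have regret $\widetilde O(d\sqrt n)$ \citep{HK16,IHSY20}. They rely on the light tails of log-concave distributions, which discrete exponential weights need not have. Like us, \citet{HK16} adapt the exploration to samples from the current distribution. The perturbed leader of \citet{Wei26} has regret $\widetilde O(d^{5/4}\sqrt n)$ with a spanner, and $\widetilde O(d\sqrt n)$ if John's exploration is supplied. These methods do not need a discrete sampler, but their bounds do not improve when $\log N\ll d$. The rate $\sqrt{dn\log N}$ has been attained efficiently for particular families, notably highly symmetric ones \citep{CL12} and, up to logarithmic factors, paths \citep{MFJRF25}. We attain it for every family that can be sampled, with no additional logarithm.

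\subsection{Outline}
Section~\ref{sec:alg} describes the two strategies and gives the general upper bound. Section~\ref{sec:fixed} studies fixed exploration distributions. Section~\ref{sec:lazy} analyzes the efficient strategy.

\section{Algorithms}\label{sec:alg}
Figure~\ref{fig:exp2} recalls {\sc exp2}, and Figure~\ref{fig:lazy} gives our variant. A $C$-barycentric spanner is a basis contained in $\cA$ in which every action has coordinates in $[-C,C]$. We omit $C$ when it equals $1$. The uniform distribution on such a basis has $G\le C^2d^2$. For $C=2$, one can be found with $O(d^2\log d)$ linear maximizations \citep{AK04}.

\begin{figure}[t]
\algbox{\textbf{Parameters:} $\eta>0$, $\gamma\in[0,1]$, and a distribution $\mu$ on $\cA$.

\smallskip
In round $t$, let $\tZ_t=\sum_{s<t}\tz_s$ and $q_t(a)\propto\exp(-\eta a^\top\tZ_t)$.
\begin{itemize}
\item[(a)] Set $p_t=(1-\gamma)q_t+\gamma\mu$ and $P_t=P_{p_t}$.
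\item[(b)] Play $a_t\sim p_t$ and set $\tz_t=(a_t^\top z_t)P_t^{-1}a_t$.
\end{itemize}}
\caption{{\sc exp2} with a fixed exploration.}\label{fig:exp2}
\end{figure}

\begin{figure}[t]
\algbox{\textbf{Parameters:} $\eta>0$, $\gamma=2d\eta$, $k=\lceil4d^2/\gamma\rceil$.

\smallskip
Let $\mu_0$ be uniform on a $2$-barycentric spanner, and initialize $\nu=\mu_0$. In round $t$, define $q_t$ as in Figure~\ref{fig:exp2}.
\begin{itemize}
\item[(a)] Draw $b_1,\dots,b_k$ independently from $q_t$. Let $\widehat q_t$ be their empirical distribution.
\item[(b)] Set $p_t=(1-2\gamma)\widehat q_t+\gamma\mu_0+\gamma\nu$ and $P_t=P_{p_t}$. For each $a$ in the support of $p_t$, find $b\in\cA$ maximizing $|b^\top P_t^{-1}a|$.
\item[(c)] If one of these pairs has $\eta|b^\top P_t^{-1}a|>1$, let $u\in\{a,b\}$ have the larger leverage under $\nu$. Replace $\nu$ by $(2d\,\nu+\delta_u)/(2d+1)$ and return to (b).
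\item[(d)] Play $a_t\sim p_t$ and set $\tz_t=(a_t^\top z_t)P_t^{-1}a_t$.
\end{itemize}}
\caption{{\sc exp2} with lazy exploration.}\label{fig:lazy}
\end{figure}

We use a few standard facts. Let $\bar a_t$ be the mean of $q_t$, let $D_t=\mathrm{KL}(q_t\,\|\,q_{t+1})\ge0$, and let $W_t=\sum_aq_t(a)\exp(-\eta a^\top\tz_t)$. Then $D_t=\eta\bar a_t^\top\tz_t+\log W_t$ and $\log(q_{t+1}(b)/q_t(b))=-\eta b^\top\tz_t-\log W_t$. Summing gives, for every $b\in\cA$,
\begin{equation}\label{eq:identity}
\eta\sum_{t=1}^n(\bar a_t-b)^\top\tz_t=\log\bigl(Nq_{n+1}(b)\bigr)+\sum_{t=1}^nD_t .
\end{equation}
Since $\log W_t\le W_t-1$, we also have
\begin{equation}\label{eq:psi}
D_t\le\sum_{a\in\cA}q_t(a)\,\psi(-\eta a^\top\tz_t),\qquad\text{where }\psi(x)=e^x-1-x .
\end{equation}
Write $\E_t$ for the expectation over $a_t$ alone. Then
\begin{equation}\label{eq:moments}
\E_t\,\tz_t=z_t,\qquad \E_t\,\tz_t^\top P_t\tz_t\le\|z_t\|^2\,\E_t\,a_t^\top P_t^{-1}a_t=d\|z_t\|^2 .
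\end{equation}
In Figure~\ref{fig:exp2} we have $P_t\succeq\gamma P_\mu$. Hence, for all $a,b\in\cA$,
\begin{equation}\label{eq:K}
\eta|a^\top P_t^{-1}b|\le K,\qquad\text{where }K=\eta G/\gamma .
\end{equation}
The usual tuning is $K=1$. A slightly larger value gains a logarithm.

\begin{theorem}\label{th:upper}
For every $\cA$, $\mu$ and $n$, some tuning of {\sc exp2} guarantees
\[
R_n\le2\sqrt{\frac{5Gn\log N}{\log(eG/d)}}\,.
\]
\end{theorem}
\begin{proof}
For $|x|\le K$ we have $\psi(x)\le x^2e^K/K^2$. Since $(1-\gamma)q_t\le p_t$, equations \eqref{eq:identity}--\eqref{eq:K} give
\[
R_n\le2\gamma n+\frac{\log N}{\eta}+\eta nd\,\frac{e^K}{K^2}.
\]
Take $K=\log(eG/d)\ge1$ and $\gamma=\eta G/K$. The right-hand side is then at most $(\log N)/\eta+5\eta nG/K$, and we optimize over $\eta$. The resulting bound equals $10\gamma n$, so it holds trivially if this choice gives $\gamma>1$.
\end{proof}

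\section{{\sc exp2} with a fixed exploration}\label{sec:fixed}
For given $\mu,\eta,\gamma$, let $\cR_n$ be the supremum of the regret of {\sc exp2} over all adversaries. Let $\cR_n^{\rm o}$ be the supremum over oblivious ones.

\begin{theorem}\label{th:lower}
There are absolute constants $c,n_0>0$ with the following property. Let $d\ge2$ and $N\ge3$, and suppose that $\cA$ has a free action. For every $\mu$, every $n\ge\max\{n_0,(G\log N)^{100}\}$, and all $\eta>0$ and $\gamma\in[0,1]$,
\[
\cR_n\ge c\sqrt{\frac{Gn\log N}{\log(G\log N)}}\qquad\text{and}\qquad\cR_n^{\rm o}\ge\frac1{56}\sqrt{\frac{Gn\log N}{\log n}}\,.
\]
\end{theorem}

We have not optimized the exponent $100$ or the constant $n_0$, and the theorem says nothing about short horizons. Its first bound matches Theorem~\ref{th:upper} up to a constant whenever $G\ge d^{1+\Omega(1)}$ and $\log N\le G^{O(1)}$. Here is the main example.

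\begin{corollary}\label{cor:spanner}
For every odd $d\ge3$ there is an action set with $\log N=\Theta(d)$ on which the following holds. If $\mu$ is uniform on any barycentric spanner and $n\ge\max\{n_0,d^{300}\}$, then
\[
\inf_{\eta,\gamma}\cR_n=\Theta\bigl(d^{3/2}\sqrt{n/\log d}\bigr).
\]
On the same set, John's exploration gives $O(d\sqrt n)$.
\end{corollary}
\begin{proof}
Write $\R^d=\R\oplus\R^m\oplus\R^m$. Let $\cA$ be the union of $\{1\}$ in the first summand, $\{e_1,\dots,e_m,-\sum_ie_i\}$ in the second, and $\{-1,1\}^m$ in the third. Then $m\log2\le\log N\le d$. A basis contained in $\cA$ omits exactly one point of the second group. This point is minus the sum of the other $m$, so its leverage is $dm$. Thus $dm\le G\le d^2$, and Theorems~\ref{th:upper} and~\ref{th:lower} apply.
\end{proof}

The idea behind Theorem~\ref{th:lower} is as follows. To beat its bound, the player must choose $K$ large. A poorly explored action that is played while its weight is about $\gamma/G$ then has this weight multiplied by $e^{\Omega(K)}$. Since \eqref{eq:identity} is an identity, the adversary can convert each such jump into regret. One jump is not enough, so the adversary must bring the weights back to the critical level many times. It does this with very small losses, whose estimates carry little noise.

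\begin{proof}[Proof of Theorem~\ref{th:lower}]
Put $H=G\log N$, so that $d\le G\le H\le n^{0.01}$. Let $R$ be either $\cR_n$ or $\cR_n^{\rm o}$. We may assume that
\[
R\le\sqrt{Hn}\le n^{0.505}.
\]
Steps 1 to 4 apply to both choices of $R$. Asymptotic notation refers to $n\to\infty$ and is uniform in all other parameters. Short loss sequences are padded with zeros.

Let $a_0$ be the free action. Choose $f$ with $a_0^\top f=1$ and $a^\top f=0$ for all other actions $a$. Then $P_t^{-1}a_0=f/p_t(a_0)$. So a play of $a_0$ changes only the estimated loss of $a_0$, by $a_0^\top z_t/p_t(a_0)$, and other plays leave this estimated loss unchanged. In the same way, the leverage of $a_0$ is $1/\mu(a_0)$.

Let $a_*$ have the largest leverage among the other actions, and call this leverage $G_*$. Thus $G=\max\{G_*,1/\mu(a_0)\}$. Define $h=P_\mu^{-1}a_*/G_*$ and $g=h+f$. Then, using Cauchy--Schwarz for the norms,
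\[
a_0^\top h=0,\qquad a_*^\top h=1,\qquad h^\top P_\mu h=1/G_*,\qquad\|f\|=\|g\|=\|h\|=1 .
\]

\medskip\noindent\textbf{Step 1: constraints on the tuning.} We claim that
\begin{equation}\label{eq:tuning}
\gamma\le\frac{2R}{n},\qquad\frac{\log N}{\eta}\le24R,\qquad\gamma\ge n^{-0.51}.
\end{equation}
The constant losses $-f$ and $f$ cause regret at least $\gamma(1-\mu(a_0))n$ and $\gamma\mu(a_0)n$ respectively. This proves the first inequality, and in particular $\gamma=o(1)$.

Under the constant loss $-f$, the estimated gain $-a_0^\top\tZ_t$ is nonnegative and has mean $t-1$. If $t-1\le(\log N)/(2\eta)$, then with probability at least $1/2$ this gain is at most $(\log N)/\eta$, in which case $q_t(a_0)\le2/3$. Each such round therefore contributes at least $(1-\gamma)/6\ge1/12$ to the regret. As $R<n/12$, the second inequality follows.

For the third, use the loss $-f$ for $L=\lceil n^{0.507}\rceil$ rounds. The expected number of plays other than $a_0$ is at most $R=o(L)$. So with probability $1-o(1)$ the action $a_0$ is played at least $L/2$ times. The other actions then have total weight at most $Ne^{-\eta L/2}\le1/n$, by the second inequality. Continue with the loss $-h$ for $4L$ rounds. The weights do not change as long as $a_0$ is played. If $\gamma<n^{-0.51}$, then $4L(\gamma+1/n)=o(1)$, so with probability $1-o(1)$ only $a_0$ is played in these rounds. Since $a_*$ is optimal in these rounds, the total regret against $a_*$ is at least $-L+(4-o(1))L>R$. This contradiction proves \eqref{eq:tuning}.

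The first two inequalities in \eqref{eq:tuning} give
\begin{equation}\label{eq:RK}
R^2\ge\frac{\gamma n\log N}{48\eta}=\frac{Hn}{48K}.
\end{equation}
It remains to bound $K$ from above.

\medskip\noindent\textbf{Step 2: tracking the weights.} Let $M_t=\sum_{s<t}(\tz_s-z_s)$ and $\sigma^2=Gd/\gamma\le n^{0.53}$. Every vector $x$ satisfies $\|x\|^2\le G\,x^\top P_\mu x$, and $P_\mu\preceq P_s/\gamma$. By \eqref{eq:moments} and the orthogonality of martingale increments,
\begin{equation}\label{eq:noise}
\E\|M_t-M_r\|^2\le\sigma^2\,\E\sum_{r\le s<t}\|z_s\|^2 .
\end{equation}
The same holds conditionally on anything determined before $a_r$ is drawn. We follow the scaled log-odds
\[
X_t=\frac1\eta\log\frac{1-q_t(a_0)}{q_t(a_0)}=\Phi(\tZ_t),\qquad\text{where }\ \Phi(Z)=a_0^\top Z+\frac1\eta\log\sum_{a\ne a_0}e^{-\eta a^\top Z}.
\]
The function $\Phi$ is $2$-Lipschitz for $\|\cdot\|$, and $\Phi(Z+vf)=\Phi(Z)+v$. Let $C=\{a\in\cA:a^\top h\ge1/2\}$. We say that round $t$ is \emph{focused} if $q_t(C)\ge(1-q_t(a_0))/2$.

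From now on the cumulative loss $\sum_{r<t}z_r$ will always have the form $-sg+vf$ with $s\ge0$. Put $\Delta_t=2\|M_t\|+(\log N)/\eta$. Then
\begin{equation}\label{eq:track}
|X_t-v|\le\Delta_t,\qquad\text{and round $t$ is focused if }s\ge2\Delta_t .
\end{equation}
The first claim holds because $0\le\Phi(-sg)\le(\log N)/\eta$. For the second, every $a\notin C\cup\{a_0\}$ satisfies $(a-a_*)^\top\tZ_t\ge s/2-2\|M_t\|\ge(\log N)/\eta$. Its weight is thus at most $q_t(a_*)/N$, while $a_*\in C$.

Suppose that the adversary ensures $v\le-n/5$ at the end of the game. Then
\[
-\frac1\eta\log\bigl(Nq_{n+1}(a_0)\bigr)\le\max_{a\in\cA}(a_0-a)^\top\tZ_{n+1}\le\Bigl(2\|M_{n+1}\|-\frac n5\Bigr)_+\le\frac{5\|M_{n+1}\|^2}{n}.
\]
Take expectations in \eqref{eq:identity} with $b=a_0$. Replacing $\bar a_t$ by $a_t$ changes the expected loss by at most $2\gamma n\le4R$. With \eqref{eq:noise}, we obtain
\begin{equation}\label{eq:budget}
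\frac1\eta\sum_{t=1}^n\E D_t\le5R+5\sigma^2 .
\end{equation}

\medskip\noindent\textbf{Step 3: jumps.} Let $\pi=\gamma\mu(a_0)\ge\gamma/G$. We claim the following, where probabilities refer to the draw of $a_t$.
\begin{itemize}
\item[(i)] If $a_0^\top z_t=-1$ and $q_t(a_0)\le3\pi$, then $X_{t+1}\le X_t-1/(4\pi)$ with probability at least $\pi$.
\item[(ii)] Suppose that $G=G_*$, $z_t=-g$, round $t$ is focused, and $|\eta X_t-\log(\gamma/G)|\le1$. Then $\eta X_{t+1}\ge\eta X_t+K/64-1$ with probability at least $\gamma/(512G)$.
\end{itemize}
Claim (i) describes a play of $a_0$, since $\pi\le p_t(a_0)\le4\pi$.

In case (ii) we have $\gamma/(4G)\le1-q_t(a_0)\le3\gamma/G$. Hence $q_t(C)\ge\gamma/(8G)$ and
\[
h^\top P_th\le1-q_t(a_0)+\gamma/G\le4\gamma/G .
\]
Let $\bar b$ be the mean of $q_t(\cdot\mid C)$. By Cauchy--Schwarz,
\[
\bar b^\top P_t^{-1}\bar b\ge\frac{(\bar b^\top h)^2}{h^\top P_th}\ge\frac{G}{16\gamma}.
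\]
For $a\sim q_t(\cdot\mid C)$, the variable $\bar b^\top P_t^{-1}a$ thus has mean at least $G/(16\gamma)$. By \eqref{eq:K} it never exceeds $G/\gamma$, so it is at least $G/(32\gamma)$ with probability at least $1/32$. The player draws such an action of $C$ with probability at least $(1-\gamma)q_t(C)/32\ge\gamma/(512G)$. The observed loss is then at most $-1/2$, so $-\eta\bar b^\top\tz_t\ge K/64$, whereas $a_0^\top\tz_t=0$. By Jensen's inequality, the ratio $q_t(C)/q_t(a_0)$ is multiplied by at least $e^{K/64}$. Since the round is focused, (ii) follows.

To turn a jump into a bound on $D_t$, suppose that the odds of a set of actions move from $\rho\le1/10$ under $q_t$ to $\rho e^y$ under $q_{t+1}$, with $y\ge3$. The data processing inequality gives
\begin{equation}\label{eq:odds}
D_t\ge\log\frac{1+\rho e^y}{1+\rho}-\frac{\rho y}{1+\rho}\ge\log(1+\rho e^y)-\rho(1+y)\ge\tfrac12\log(1+\rho e^y).
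\end{equation}
By concavity in $\rho$, it suffices to check the last inequality at $\rho=1/10$. There it holds for $y=3$, and the difference of the two sides increases for $y\ge3$.

\medskip\noindent\textbf{Step 4: the oblivious adversary.} We show that $K\le64\log n$. Suppose not, and let $w=n^{0.49}$. We first find $x_0$, with $|x_0|\le n^{0.53}$, such that
\begin{equation}\label{eq:window}
\E_tD_t=\Omega(\eta)\quad\text{in every focused round with $z_t=-g$ and $|X_t-x_0|\le w$.}
\end{equation}

If $\eta>64\pi\log n$, let $x_0$ be the midpoint of $[1/(16\pi),1/(8\pi)]$. The half-length of this interval is at least $1/(32\gamma)\ge w$. For $X_t$ in the interval we have $q_t(a_0)\le n^{-4}\le\pi$. By (i), with probability at least $\pi$ we get $X_{t+1}\le-1/(8\pi)$, and then $D_t\ge\eta/(16\pi)$ by \eqref{eq:odds}.

If $\eta\le64\pi\log n$, then $1/\eta\ge w$. Moreover $K>64\log n$ forces $G>1/\mu(a_0)$, so $G=G_*$. Take $x_0=\eta^{-1}\log(\gamma/G)$, and note that $\log(G/\gamma)\le0.52\log n$. By (ii) and \eqref{eq:odds}, with probability at least $\gamma/(512G)=\eta/(512K)$ we have
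\[
D_t\ge\tfrac12\bigl(K/64-2-\log(G/\gamma)\bigr)\ge K/320 .
\]
This proves \eqref{eq:window} in both cases. The bound on $|x_0|$ follows from \eqref{eq:tuning}.

An oblivious adversary does not know $X_t$, so it aims at $x_0$ at random. Let
\[
A=n^{0.6},\qquad B=\lceil n^{0.22}\rceil,\qquad T=\lceil n^{0.76}\rceil,\qquad\tau=\lceil n^{0.44}\rceil .
\]
Draw $v_1,\dots,v_B$ independently and uniformly from $[-A,A]$, and set $v_0=0$. The loss sequence has three parts.
\begin{enumerate}
\item The first $\lceil2A\rceil$ rounds have loss $-g$.
\item Then come $B$ cycles. Cycle $j$ has $T$ rounds with loss $(v_j-v_{j-1})f/T$, followed by $\tau$ rounds with loss $-g$.
\item All remaining rounds have loss $-f$.
\end{enumerate}
All these losses have norm at most $1$. The first two parts take $o(n)$ rounds, so $v\le-n/5$ at the end. Hence \eqref{eq:budget} holds, also after averaging over the $v_j$. Each cycle contributes at most
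\[
\sigma^2(4A^2/T+\tau)=O(n^{0.97})=o(w^2)
\]
to the right-hand side of \eqref{eq:noise}. The first two parts together contribute $O(n^{1.19})=o(A^2)$.

Let $r$ be the first round of cycle $j$, and let $Y=X_r-v_{j-1}$. With probability $1-o(1)$ we have $\Delta_r\le A/2$, and then $|Y|\le A/2$ by \eqref{eq:track}. Given any such past, the event $|Y+v_j-x_0|\le w/2$ has probability $w/(2A)$, because $v_j$ is independent of the past. Condition also on a value of $v_j$ in this event, and let $t$ be one of the last $\tau$ rounds of the cycle. By the properties of $\Phi$,
\[
|X_t-(Y+v_j)|\le2\tau+2\|M_t-M_r\| .
\]
By \eqref{eq:noise}, the right-hand side is at most $w/2$ with conditional probability $1-o(1)$. In that case $|X_t-x_0|\le w$. Moreover $\Delta_t\le A$, so the round is focused by \eqref{eq:track}.

The expected number of rounds to which \eqref{eq:window} applies is therefore at least
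\[
(1-o(1))\frac{B\tau w}{2A}=\Omega(n^{0.55}).
\]
The right-hand side of \eqref{eq:budget} is $O(n^{0.53})$, a contradiction. Hence $K\le64\log n$. With \eqref{eq:RK} and $48\cdot64<56^2$, this proves the bound on $\cR_n^{\rm o}$.

\medskip\noindent\textbf{Step 5: the adaptive adversary.} Now let $R=\cR_n$. We show that $K=O(\log H)$. By Step 4 we may assume $256\le K\le64\log n$. If $G=G_*$, put $x_0=\eta^{-1}\log(\gamma/G)$ and $\zeta=-g$. Otherwise $\pi=\gamma/G$, and we put $x_0=\eta^{-1}\log(G/\gamma)$ and $\zeta=-f$.

The adversary uses the loss $-g$ for the first $\lfloor n/4\rfloor$ rounds. In each of the next $\lfloor n/4\rfloor$ rounds it computes $X_t$ from the past. If $|X_t-x_0|\le1/\eta$, we call the round \emph{critical}, and the loss is $\zeta$. Otherwise the loss is $-\mathrm{sign}(X_t-x_0)f/K$. All remaining rounds have loss $-f$. At the end $v\le n/4-n/2$, so \eqref{eq:budget} holds.

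We count the critical rounds. In a noncritical round of the middle part, $X_t$ moves only if $a_0$ is played. It then moves towards $x_0$ by $1/(Kp_t(a_0))\le1/\eta$. So $|X_t-x_0|$ decreases by exactly $1/K$ in expectation.

In a critical round, $\E_t|X_{t+1}-X_t|\le5G$. Indeed, the plays of $a_0$ contribute $1$ to this expectation. If $\zeta=-f$, the other plays contribute nothing. If $\zeta=-g$, they have probability at most $4\gamma$, and each moves $X_t$ by at most $G/\gamma$.

At the start of the middle part, \eqref{eq:noise} and \eqref{eq:track} give $\E|X_t-x_0|=O(n^{0.77})$. This distance stays nonnegative, so the expected number $n_c$ of critical rounds satisfies
\[
\frac{\lfloor n/4\rfloor-n_c}{K}\le5Gn_c+O(n^{0.77}).
\]
Thus $n_c=\Omega(n/(GK))$. A round of the middle part is focused unless $\Delta_t>n/9$, which has probability $O(\sigma^2/n)$. As $\sigma^2\le n^{0.53}$, the expected number of focused critical rounds is also $\Omega(n/(GK))$.

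In such a round, either $\{a_0\}$ or its complement has odds between $\gamma/(eG)$ and $e\gamma/G$. By (i) or (ii), with probability at least $\gamma/(512G)$ these odds are multiplied by at least $e^{K/64-1}$. They then exceed $(\gamma/G)e^{K/256}$, a quantity which is at most $\gamma n^{1/4}\le1$. By \eqref{eq:odds} and $\gamma/G=\eta/K$,
\[
\E_tD_t=\Omega\bigl(\eta^2K^{-2}e^{K/256}\bigr).
\]
Substituting in \eqref{eq:budget}, with $\sigma^2=dK/\eta$, gives
\[
\frac{\eta n\,e^{K/256}}{GK^3}=O\Bigl(R+\frac{dK}{\eta}\Bigr).
\]
Since $1/\eta\le24R$ and $R^2\le Hn$, we get $e^{K/256}=O(K^4H^3)$. Hence $K=O(\log H)$, and \eqref{eq:RK} completes the proof.
\end{proof}

\subsection{Action sets without a free action}
A free action is the apex of a pyramid, so it is joined by an edge to every other vertex of the convex hull. The next result shows why this matters.

\begin{theorem}\label{th:edges}
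Let $\cA$ be the vertex set of a polytope. Let $G_{\rm e}$ be the largest leverage among the points in the support of $\mu$ and the differences of adjacent vertices. With $\gamma=4\eta G_{\rm e}$ and $\eta=\sqrt{\log N/(9G_{\rm e}n)}$, as $n\to\infty$ with $\cA$ and $\mu$ fixed,
\[
\cR_n\le(6+o(1))\sqrt{G_{\rm e}\,n\log N}.
\]
\end{theorem}
\begin{proof}
Write $|v|_t^2=\eta v^\top P_t^{-1}v$. The vectors in the definition of $G_{\rm e}$ satisfy $|v|_t\le1/2$. Every action satisfies $|a|_t^2\le\min\{K,\eta/p_t(a)\}$, and here $K=G/(4G_{\rm e})$ does not depend on $n$.

The edges at a vertex generate its tangent cone. So there is $\kappa\in(0,1)$ such that, for all $a,b\in\cA$, the point $b+\kappa(a-b)$ is a convex combination of $b$ and its neighbors. Apply this with $q_t(a)\ge1/N$. Since $\log q_t$ is affine, some $b'$ equal or adjacent to $b$ has $q_t(b')\ge q_t(b)^{1-\kappa}/N$.

If $q_t(b)\ge\eta^{1+\kappa}$, then for large $n$ we get $|b'|_t^2\le2N\eta^{\kappa^2}\le1/4$, and so $|b|_t\le1$. An action with $|b|_t>1$ thus has $q_t(b)<\eta^{1+\kappa}$. It is also outside the support of $\mu$, so $p_t(b)<\eta^{1+\kappa}$.

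Now suppose that $\eta|b^\top P_t^{-1}a|>1$. One of the two actions has $|\cdot|_t>1$. The other has $|\cdot|_t^2\ge1/K$, hence probability at most $K\eta$ under $p_t$. All such pairs together have mass $O(\eta^{2+\kappa})$ under $p_t\otimes p_t$. In \eqref{eq:psi}, bound $\psi$ by $e^K$ on these pairs and use $\psi(x)\le x^2$ on the others. This gives $(1-\gamma)\E_tD_t\le\eta^2(d+o(1))$. Since $d\le G_{\rm e}$, equation \eqref{eq:identity} yields $\cR_n\le(\log N)/\eta+(9+o(1))\eta nG_{\rm e}$.
\end{proof}

For example, take $\cA=\{0,1\}^d$ with $\mu$ uniform on the canonical basis. Then $G=d^2$ but $G_{\rm e}=d$, so the regret is $O(d\sqrt n)$ for large $n$. This parallels the hypercube bound of \citet{BCK12}. Now add one free action and include it in the spanner. By Theorems~\ref{th:upper} and~\ref{th:lower}, the best regret becomes $\Theta(d^{3/2}\sqrt{n/\log d})$. We do not know whether $G_{\rm e}$ gives a lower bound on every polytope.

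\subsection{The cost of precomputing the exploration}
An \emph{oracle call} takes a vector $\theta\in\R^d$. It returns a maximizer of $\theta^\top a$ over $\cA$, and a sample from the distribution proportional to $e^{\theta^\top a}$. The following argument adapts the hidden point construction used for the diameter of convex bodies by \citet{BGKKLS01}. We set $G(\mu)=\infty$ if $P_\mu$ is singular.

\begin{theorem}\label{th:oracle}
Consider a randomized procedure that makes at most $Q$ oracle calls, where $1\le Q\le2^{(d-1)/2}/10$, and returns a distribution $\mu$ on the actions. There is an action set with a free action and $2^{d-1}\le N\le4^d$ on which, with probability at least $0.7$,
\[
G(\mu)\ge\frac{(d-1)^2}{320\log(10Q)}.
\]
\end{theorem}
\begin{proof}
Let $m=d-1$. Write $\theta'$ for the projection of $\theta$ on $\R^m=e_d^\perp$, and $|\cdot|$ for the Euclidean norm. Let $\cB$ consist of a $1$-net of the unit sphere of $\R^m$ with at most $3^m$ points, its opposite, and $\{\pm m^{-1/2}\}^m$. Then $\max_{b\in\cB}\theta^\top b\ge|\theta'|/2$. Using also the symmetry of $\cB$,
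\[
\sum_{b\in\cB}e^{\theta^\top b}\ge\max\{2^m,e^{|\theta'|/2}\}\ge2^{m/2}e^{|\theta'|/4}.
\]
Put $\cA_0=\cB\cup\{e_d\}$ and $\cA_u=\cA_0\cup\{ru\}$, where $u$ is uniform on the sphere and $r^2=m/(32\log(10Q))$. The oracle breaks ties against $ru$.

Run the procedure on $\cA_0$. Its queries and output are independent of $u$. A spherical cap at height $\varepsilon$ has measure at most $e^{-m\varepsilon^2/2}$ \citep{Bal97}. So with probability at least $0.9$, all queries satisfy $r\theta^\top u\le|\theta'|/4$. For such a query, adding $ru$ does not change the maximizer, and $ru$ is sampled with probability at most $2^{-m/2}$. The runs on $\cA_0$ and $\cA_u$ can thus be coupled to agree with probability at least $0.8$.

The output on $\cA_0$ satisfies $\E[u^\top P_\mu u]\le1/m$. So with probability at least $0.9$, the leverage of $ru$ is at least $r^2/(u^\top P_\mu u)\ge r^2m/10$. The bound therefore holds on $\cA_u$ with probability at least $0.7$, and by averaging the same is true for some fixed $u$.
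\end{proof}

By Theorem~\ref{th:lower}, {\sc exp2} with such a distribution has regret
\[
\Omega\Bigl(d^{3/2}\sqrt{n/(\log d\,\log(10Q))}\Bigr)
\]
for every tuning, once $n\ge\max\{n_0,(G\log N)^{100}\}$. This horizon is polynomial in $d$ unless $G(\mu)$ is itself superpolynomial.

\section{An efficient strategy with lazy exploration}\label{sec:lazy}
The analysis of {\sc exp2} needs $\eta|b^\top P_t^{-1}a|\le1$ for every $b\in\cA$, but only for those $a$ that can be played in round $t$. When $p_t$ has small support, this condition can be checked by linear maximization. If it fails, we have found an action of large leverage, and we can improve the exploration by a step of the classical algorithm for optimal designs \citep{Wyn70,Kha96}. This is the strategy of Figure~\ref{fig:lazy}. Its distribution $\nu$ need never come close to John's exploration.

\begin{theorem}\label{th:lazy}
Let $n\ge2d\log N$ and $\eta=\sqrt{\log N/(10dn)}$. On every action set and against every adversary, {\sc exp2} with lazy exploration satisfies
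\[
R_n\le2\sqrt{10\,dn\log N}.
\]
The distribution $\nu$ changes at most $U=6d\log(4d)$ times during the game. After computing the spanner, the strategy makes $O((n+U)(k+U))$ oracle calls, where $k=O(d^{3/2}\sqrt n)$, and polynomially many arithmetic operations.
\end{theorem}
\begin{proof}
The assumption on $n$ gives $\gamma<1/2$. We first count the changes of $\nu$. Suppose that $\eta|b^\top P_t^{-1}a|>1$. Since $P_t\succeq\gamma P_\nu$, Cauchy--Schwarz shows that the action $u$ chosen in step (c) has $u^\top P_\nu^{-1}u>\gamma/\eta=2d$. The update multiplies $\det P_\nu$ by
\[
\Bigl(1+\frac1{2d}\Bigr)^{-d}\Bigl(1+\frac{u^\top P_\nu^{-1}u}{2d}\Bigr)\ge2e^{-1/2}>e^{1/6}.
\]
On the other hand, $G(\mu_0)\le4d^2$, so every distribution $\nu$ on $\cA$ satisfies
\[
\frac{\det P_\nu}{\det P_{\mu_0}}\le\Bigl(\frac{\mathrm{tr}(P_{\mu_0}^{-1}P_\nu)}{d}\Bigr)^d\le(4d)^d .
\]
There are thus at most $U$ changes. Step (b) is executed at most $n+U$ times, each time with two maximizations for each of at most $k+d+U$ points. This gives the stated complexity.

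We turn to the regret. The matrix $P_t$ is the exact second moment of the distribution that is played. Hence $\tz_t$ is unbiased, whatever the outcome of steps (a) to (c). When step (d) is reached, we have $\eta|b^\top\tz_t|\le1$ for all $b\in\cA$. By \eqref{eq:psi},
\begin{equation}\label{eq:lazyvar}
\E_tD_t\le\eta^2\sum_{b\in\cA}q_t(b)\,b^\top P_t^{-1}b .
\end{equation}
We bound this sum by a leave-one-out argument, as in \citet{CLMMPS15}. Condition on the earlier rounds, and let $b_0$ be one more independent sample from $q_t$. Put
\[
\alpha=\frac{1-2\gamma}{k},\qquad S=\gamma P_{\mu_0}+\alpha\sum_{i=1}^kb_ib_i^\top,\qquad x=\alpha\,b_0^\top S^{-1}b_0 .
\]
Then $S\preceq P_t$ and $x\le4d^2/(k\gamma)\le1$. Let $S'=S+\alpha b_0b_0^\top$. The Sherman--Morrison formula gives
\[
\alpha\,b_0^\top(S')^{-1}b_0=\frac{x}{1+x}\ge\frac x2 .
\]
The $k+1$ variables $\alpha\,b_i^\top(S')^{-1}b_i$ are exchangeable, and their sum is at most $d$. Hence $\E x\le2d/(k+1)$, and \eqref{eq:lazyvar} yields $(1-2\gamma)\E D_t\le2d\eta^2$.

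Finally, $z_t$ is chosen independently of the samples of round $t$, given the past. So the expected loss of $\widehat q_t$ equals that of $q_t$. The exploration has mass $2\gamma$ and costs at most $4\gamma$ per round. By \eqref{eq:identity},
\[
R_n\le4\gamma n+\frac{\log N}{\eta}+2\eta dn=\frac{\log N}{\eta}+10\eta dn=2\sqrt{10\,dn\log N}.\qedhere
\]
\end{proof}

On the sets of Theorem~\ref{th:oracle}, this strategy has regret $O(d\sqrt n)$. Allowing $O(d\log d)$ changes of the exploration thus saves a factor $\sqrt d$, up to logarithms.

\subsection{Application to combinatorial action sets}
Exact samples are not needed. If each sample is within total variation distance $1/(n^2k)$ of $q_t$, the whole run can be coupled with an exact one, except with probability $1/n$. This adds at most $4$ to the regret.

For paths in a directed acyclic graph, dynamic programming provides the oracle. For the bases of a matroid given by an independence oracle \citep{ALOV19}, and for the perfect matchings of a bipartite graph \citep{JSV04}, a distribution with product weights can be sampled within total variation distance $\delta$ in time polynomial in the input and in $\log(1/\delta)$. Linear maximization is polynomial in both cases. Counting real arithmetic operations at unit cost, Theorem~\ref{th:lazy} therefore gives regret $O(\sqrt{dn\log N})$ in polynomial time for all these families, where $d$ is the dimension of their span. For the spanning trees of any connected graph with $v$ vertices and $m$ edges, the bound is $O(\sqrt{mvn\log(em/v)})$.

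The same conclusion holds when each element of the ground set carries a feature vector in $\R^d$, and an action is the sum of the features of its elements. Indeed, a query $\theta$ then induces product weights on the elements, and the proof of Theorem~\ref{th:lazy} allows repeated actions. In this case $d$ is the number of features and $N$ is the number of paths, bases or matchings.

\end{document}
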